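# Constant but Unequal Cesàro and Abel Limits under a State Constraint, and the Sharpness of Linear Programming Estimates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how far the linear programming (LP) estimates of Gaitsgory and Shvartsman for the Cesàro and Abel limits of optimal values can be extended. Our main result is a smooth, control-affine, completely controllable system constrained to a convex polytope in $\mathbb R^4$, with a cost that is nonconvex in the control. At every initial state, both LP values equal $-1$, the Cesàro limit equals $\min_{\tau>0}\sin\tau/\tau\approx-0.217$, and the Abel limit equals $0$. Hence the theorem that continuously differentiable limits coincide with the dual LP value needs an additional hypothesis, and we prove a corrected version. We then show that, in dimension at least two and even on an invariant set, continuous differentiability cannot be replaced by differentiability everywhere together with critical Sobolev regularity. Finally, we construct a zero-sum differential game on a compact invariant set whose Cesàro and Abel limits are different linear functions.

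## 1 Introduction

In this paper, we ask when regularity of the Cesàro and Abel limits, as functions of the initial state, forces them to agree with each other and with the value of an infinite dimensional linear programming (IDLP) problem. We give three counterexamples and one positive result.

The LP approach to long run average control was developed in [11] for limits that do not depend on the initial state. The general case was treated in [6, 7, 12], using ideas from [8].

Consider the system
$$y'(t)=f(y(t),u(t)),\qquad u(t)\in U,\qquad y(t)\in Y. \tag{1}$$
Here $U$ is a compact metric space, $Y\subset\mathbb R^m$ is compact and is the closure of its interior, and $f$ is continuous and Lipschitz in $y$ uniformly in $u$. Processes satisfying (1) are called admissible. We assume viability: an admissible process on $[0,\infty)$ starts from every point of $Y$. For a continuous cost $k$, put
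$$V_T(y_0)=\inf\frac1T\int_0^Tk(y(t),u(t))\,dt,\qquad h_\lambda(y_0)=\inf\lambda\int_0^\infty e^{-\lambda t}k(y(t),u(t))\,dt, \tag{2}$$
where the infima are over admissible processes starting at $y_0$. The pointwise limits $V=\lim_{T\to\infty}V_T$ and $h=\lim_{\lambda\downarrow0}h_\lambda$ are the Cesàro and Abel limits.

If either convergence is uniform, then $V=h$. This was proved in [15] in discrete time, in [2] for constant limits, in [16] for general limits, and in [14, 22] for two players. Without uniformity the limits may differ [15, 16, 19].

Gaitsgory and Shvartsman [12, Theorem 3.10] proposed to replace uniformity by regularity. Their theorem states that if $V$ and $h$ are of class $C^1$, then both equal the value $d^*$ of a dual IDLP problem. (We use the numbering of the arXiv version.) In discrete time continuity is enough [7, Theorem 4.2], and continuous limits in continuous time are studied in [13]. Our results are as follows.

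1. Under a state constraint, no regularity of the limits is sufficient by itself. In Theorem 3.1, $d^*$, $V$ and $h$ are three different constants, although the system is completely controllable and there is no duality gap. Thus [12, Theorem 3.10] is false as stated, even if the assumptions (A5) and (A7) on which its proof draws are added. The example also shows that (A4) cannot be removed from the upper estimate [12, Theorem 3.3(a)].
2. Under (A5) and an asymptotic lower semicontinuity condition, the theorem is valid. Moreover, a continuous limit need only be $C^1$ near a dense set of its levels (Theorem 4.1).
3. The $C^1$ condition is sharp in the Sobolev scale. For $m\ge2$, the dual value can be constant while the limit is nonconstant, uniform, differentiable everywhere, smooth off a segment, and of class $W^{2,m}$ (Theorem 4.2).
4. With two players, smooth limits may differ even on a compact invariant set (Theorem 5.1). So regularity, unlike uniformity, gives no Tauberian theorem for games.

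The closest earlier examples on compact state spaces are those of [16, 19], which depend on a discontinuity of the limit value. We know of no earlier example of the form (1), (2) in which both limits are continuous and differ. From [15, 16, 17] we borrow the idea of a slow passage whose speed is chosen in advance.

Section 2 recalls the IDLP problems and the assumptions of [12]. Section 3 contains the main example. Section 4 treats regularity, and Section 5 treats games.

## 2 IDLP Problems and Assumptions

Let $\Gamma_T$ and $\Theta^\lambda$ be the sets of occupational and discounted occupational measures. These are the probability measures on $Y\times U$ given, respectively, by
$$\int q\,d\gamma=\frac1T\int_0^Tq(y(t),u(t))\,dt,\qquad \int q\,d\gamma=\lambda\int_0^\infty e^{-\lambda t}q(y(t),u(t))\,dt$$
for admissible processes with arbitrary initial states. Let $W$ be the set of probability measures $\gamma$ on $Y\times U$ such that $\int\nabla\phi\,f\,d\gamma=0$ for all $\phi\in C^1$.

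The primal value $k^*(y_0)$ is the infimum of $\int k\,d\gamma$ over $\gamma\in W$ and finite measures $\xi\ge0$ on $Y\times U$ satisfying
$$\int(\phi(y_0)-\phi(y))\,d\gamma+\int\nabla\phi\,f\,d\xi=0\qquad\forall\phi\in C^1. \tag{3}$$
The dual value $d^*(y_0)$ is the supremum of the numbers $\mu$ for which some $\psi,\eta\in C^1$ satisfy, on $Y\times U$,
$$k(y,u)+\psi(y_0)-\psi(y)+\nabla\eta(y)f(y,u)\ge\mu,\qquad \nabla\psi(y)f(y,u)\ge0. \tag{4}$$
One always has $d^*\le k^*$, $d^*\le\liminf V_T$ and $d^*\le\liminf h_\lambda$; see [6, 12].

Let $Y^\delta$ be the closed $\delta$-neighborhood of $Y$, and let $V_T^\delta$ be the value with $Y$ replaced by $Y^\delta$. Let $\rho_H$ be the Hausdorff distance associated with a metric for weak$^*$ convergence. We keep the labels of [12] for the following assumptions, in which $\delta>0$ is small.

- (A1) The set $Y^\delta$ is viable.
- (A2) Each $V_T^\delta$ is Lipschitz on $Y^\delta$.
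- (A4) $V_T(y)-V_T^\delta(y)\to0$ for each $y\in Y$ as $T\to\infty$ and $\delta\to0$.
- (A5) $\rho_H(\operatorname{co}\Gamma_T,W)\to0$ as $T\to\infty$.
- (A7) $\rho_H(\operatorname{co}\Theta^\lambda,W)\to0$ as $\lambda\downarrow0$.

By [12, Theorem 3.3(a)], the first four imply $\limsup V_T\le k^*$. The last three hold when $Y$ is invariant [12, Remark 3.2].

Put $M=\max_{Y\times U}|k|$. If an admissible process leads from $y_0$ to $y_1$ in time $\tau$, concatenation gives
$$V_T(y_0)\le V_T(y_1)+2M\tau/T,\qquad h_\lambda(y_0)\le h_\lambda(y_1)+2M\tau\lambda. \tag{5}$$

Throughout, we write
$$\kappa:=\min_{\tau>0}\frac{\sin\tau}{\tau}=\frac{\sin\sigma}{\sigma}\in(-1,0),\qquad \sigma\in(\pi,2\pi).$$

## 3 A Controllable Problem with Different Constant Limits

Write $y=(\theta,z,x,s)$, take $U=[-1,1]^4$, and let
$$Y=\{-1\le\theta\le2\pi+1,\ \ |x|\le z\le1,\ \ -1\le s\le4\}.$$
Fix a nondecreasing $\alpha\in C^\infty(\mathbb R)$ that vanishes exactly on $(-\infty,0]$ and equals $2$ on $[1,\infty)$. Set
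$$a(y)=\alpha(-\theta)+\alpha(\theta-2\pi)+\alpha(-s)+\big[\alpha(x-z)+\alpha(-x-z)+\alpha(z-1)+\alpha(s-4)\big].$$
The bracket vanishes on $Y$ and is needed only for (A1) and (A2). The zero set of $a$ is
$$P=\{y\in Y:\ 0\le\theta\le2\pi,\ s\ge0\}.$$
The system and the cost are
$$\theta'=z+au_1,\qquad z'=au_2,\qquad x'=\big(a+\alpha(s-3)\big)u_3+zu_4,\qquad s'=u_4, \tag{6}$$
$$k(y,u)=\cos\theta+2-\alpha(s-3)\,u_3^2. \tag{7}$$

**Theorem 3.1.** *Problem (6), (7) has the following properties.*

*(a) Any point of $Y$ can be steered to any other point of $Y$ in finite time by an admissible process.*

*(b) For every $y_0\in Y$,*
$$d^*(y_0)=k^*(y_0)=-1,\qquad \lim_{T\to\infty}V_T(y_0)=\kappa,\qquad \lim_{\lambda\downarrow0}h_\lambda(y_0)=0.$$

*(c) Assumptions (A1), (A2), (A5) and (A7) hold.*

The constraint $|x|\le z$ plays two opposite roles in $P$. When $z=0$, it forbids the oscillation of $x$ that makes the cost low. When $z>0$, it forbids the passage from $s>3$ to $s=0$. As a result, a negative cost can be collected only during a passage from $\theta=0$ to $\theta=2\pi$ at constant speed. The next three lemmas make this precise.

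Call $\ell:[0,\infty)\to[-1,1]$ a *wave train* if $\ell(t)=\cos(\omega_j(t-t_j))$ on some disjoint intervals $(t_j,t_j+2\pi/\omega_j)$, where $t_j\ge0$ and $\omega_j>0$, and $\ell=0$ elsewhere.

**Lemma 3.2.** *Every wave train satisfies $\int_0^T\ell\,dt\ge\kappa T$ and $\int_0^\infty e^{-\lambda t}\ell\,dt\ge0$ for all $T,\lambda>0$.*

**Proof.** Completed intervals contribute nothing to the first integral. An interval containing $T$ contributes $\sin(\omega_j(T-t_j))/\omega_j\ge\kappa(T-t_j)\ge\kappa T$. The contribution of the $j$th interval to the second integral is
$$e^{-\lambda t_j}\,\frac{\lambda\,(1-e^{-2\pi\lambda/\omega_j})}{\lambda^2+\omega_j^2}>0.\qquad\Box$$

Let $D$ be the union of the three facets $\theta=-1$, $\theta=2\pi+1$ and $s=-1$ of $Y$.

**Lemma 3.3.** *The system can rest at any point of $D$ and can move between any two points of $D$ in uniformly bounded time. Every point of $Y$ can be steered to $D$ and can be reached from $D$.*

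**Proof.** On $D$ we have $a\ge2$, so $f(y,U)\supset[-1,1]^4$. Any polygonal path in $D$ can therefore be followed at unit speed. The facet $s=-1$ meets the other two, which proves the first assertion.

If $z>0$, the trajectory through $y$ with $u=0$ runs in $Y$ from $\theta=-1$ to $\theta=2\pi+1$. If $z=0$, the controls $(0,0,0,\pm1)$ change only $s$, and they connect $y$ with the facet $s=-1$ in both directions. $\Box$

**Lemma 3.4.** *For every admissible process with $\theta(0)=-1$, there is a wave train $\ell$ such that $k(y(t),u(t))\ge\ell(t)$ for almost all $t$.*

**Proof.** Consider a component of the open set
$$\{t:\ 0<\theta(t)<2\pi,\ s(t)>0,\ z(t)>0\}.$$
On it $a=0$, so $z$ is constant and $\theta'=z$. Hence the component is bounded, and at each endpoint either $s=0$ or $\theta\in\{0,2\pi\}$.

Call the component *active* if $s>3$ at some time in it. Suppose that $s=0$ at an endpoint of an active component. Then, on some subinterval, $s$ passes between $0$ and $3$ while staying in $[0,3]$. There $x'=zs'$, so $x$ changes by $3z$ in absolute value. This contradicts $|x|\le z$.

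Thus $\theta$ runs from $0$ to $2\pi$ at constant speed on every active component. Define the wave train $\ell$ to be $\cos\theta$ on these components and $0$ elsewhere. Since $k\ge\cos\theta$ everywhere, the claim holds on the active components.

If $k<0$ at some other time, then $\pi/2<\theta<3\pi/2$ and $\alpha(s-3)u_3\ne0$. As this time is in no active component, $z=0$ and hence $x=0$. But $x'=0$ almost everywhere on $\{t:x(t)=0\}$, whereas (6) gives $x'=\alpha(s-3)u_3\neq0$. Such times form a null set. $\Box$

**Proof of Theorem 3.1(a), (b).** Lemma 3.3 gives (a) and viability. By (5), it is enough to compute the limits at one point $y_0$, which we take with $\theta=-1$. Lemmas 3.2 and 3.4 give $V_T(y_0)\ge\kappa$ and $h_\lambda(y_0)\ge0$.

For the upper bounds, fix $z\in(0,1]$ and move within $D$ to $(-1,z,0,4)$. Then use $u_1=1$, $u_2=u_4=0$ and $u_3=\pm1$, changing the sign of $u_3$ whenever $|x|=z$. Until $\theta=2\pi+1$, this process is admissible and $k=\cos\theta$. The speed of $\theta$ on $[0,2\pi]$ is $z$. By dominated convergence, the time spent outside this interval is
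$$2\int_0^1\frac{d\theta}{z+\alpha(\theta)}=o(1/z)\qquad\text{as } z\downarrow0.$$
Taking $z=\sigma/T$ gives
$$TV_T(y_0)\le\frac{\sin\sigma}{z}+o(T)=\kappa T+o(T).$$

Next, keep $z$ fixed, return through $D$ after each passage, and repeat. The mean cost of this periodic process tends to $0$ as $z\downarrow0$. The Abel means of a periodic function converge to its mean, so $\limsup h_\lambda(y_0)\le0$.

It remains to compute the LP values at an arbitrary $y_0$. Let $y^*=(\pi,0,0,4)$, and let $\gamma^*$ put mass $1/2$ on each of the two points $(y^*,(0,0,\pm1,0))$. The two velocities are opposite, so $\gamma^*\in W$. Also $\int k\,d\gamma^*=-1$.

Take an admissible process from $y_0$ to $y^*$ on $[0,\tau]$ and define $\xi$ by $\int q\,d\xi=\int_0^\tau q(y(t),u(t))\,dt$. Then (3) holds, so $k^*(y_0)\le-1$. Since $k\ge-1$, the choice $\mu=-1$, $\psi=\eta=0$ satisfies (4). Therefore $-1\le d^*\le k^*\le-1$. $\Box$

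For part (c) we use relaxed processes. These consist of a measurable family $\nu_t$ of probability measures on $U$ and a solution of $y'=\int f(y,u)\,\nu_t(du)$. Since (6) is affine in $u$, the mean of $\nu_t$ is an ordinary control that generates the same trajectory.

Call a relaxed process on $[0,T]$ *approximable* if there are admissible processes $(y_n,u_n)$, with arbitrary initial states, such that
$$\int_0^Tq(t,y_n(t),u_n(t))\,dt\to\int_0^T\!\!\int_Uq(t,y(t),u)\,\nu_t(du)\,dt \tag{8}$$
for all continuous $q$.

We use the chattering lemma [21]. If the state constraint is ignored, then (8) can be achieved with $y_n(0)=y(0)$, with $y_n\to y$ uniformly, and with controls in any compact set that carries the $\nu_t$. In particular, relaxed processes in $\operatorname{int}Y$ are approximable. Put $F=P\cap\{z=0\}$.

**Lemma 3.5.** *Let $3/4<p<1$. Suppose that a relaxed process in $Y$ satisfies $z(t)\le p$, $\nu_t(pU)=1$ and $y(t)\notin F$ for almost all $t\in[0,T]$. Then it is approximable.*

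**Proof.** *Step 1: reduction to one interval.* The set $\{t:y(t)\notin F\}$ is relatively open and has full measure. Suppose that one of its components ends at a time $\tau$ with $y(\tau)\in F$. Then $a(y(t))>0$ at times $t<\tau$ arbitrarily close to $\tau$. Otherwise $z$ would be constant, hence zero, just before $\tau$, and the trajectory would already be in $F$.

We can therefore cover all but an arbitrarily small part of $[0,T]$ by finitely many disjoint intervals $[t_0,t_1]$ on which $y$ avoids $F$, and for which either $t_1=T$ or $a(y(t_1))>0$. Outside these intervals we use the mean control. It remains to approximate the process on one such interval while preserving $y(t_0)$ and, if $t_1<T$, also $y(t_1)$. Shift time so that $t_0=0$.

*Step 2: moving into the interior.* We use an inward pointing argument in the manner of Soner [20]. At each $y\in Y\setminus F$ with $z<1$, some control in $pU$ points strictly inward for all active constraints:

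- If $a>0$, small values of $u_2,u_3,u_4$ give $(z,x,s)'$ any direction. If a constraint on $\theta$ is active, then $a\ge2$, and we take $u_1=\pm3/4$.
- If $a=0$ and $s>3$, then $z>0$. Only $x=\pm z$ and $s=4$ can be active, and $(x,s)'$ can be given any direction.
- If $a=0$ and $s\le3$, then $z>0$. The only possible active constraint is one of $x=\pm z$, and we take $u_4=\mp1/2$.

Let $G$ denote any of the affine functions whose inequalities $G\le0$ define $Y$. By compactness, there are $c>0$ and a measurable $v(t)\in pU$ such that, for every $G$ and all large $L$,
$$\nabla G\,f(y(t),v(t))+LG(y(t))\le-c\qquad\text{on }[0,t_1].$$
Put $e(t)=\varepsilon\exp(Lt)$, with $\varepsilon$ so small that $e\le1$. Let $y^\varepsilon$ start at $y(0)$ and be generated by the relaxed control $(1-e(t))\nu_t+e(t)\delta_{v(t)}$.

Gronwall's inequality gives $|y^\varepsilon(t)-y(t)|\le C\int_0^te\le Ce(t)/L$. Here and in the next formula, the constants do not depend on $L$ or $\varepsilon$. Consequently,
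$$\frac d{dt}\big[G(y^\varepsilon)-(1-e)G(y)\big]\le e\,\big[\nabla G\,f(y,v)+LG(y)\big]+C'e/L\le e\,(-c+C'/L).$$
Fix $L$ so large that the right side is negative. The bracket on the left starts at $\varepsilon G(y(0))\le0$. Hence $G(y^\varepsilon(t))<0$ for $t>0$.

Use the mean control of this process on $[0,\varepsilon]$ and the chattering lemma on $[\varepsilon,t_1]$. Letting $\varepsilon\to0$, we obtain admissible processes $(y_n,u_n)$ that satisfy (8) on $[0,t_1]$, with $y_n(0)=y(0)$, $u_n\in pU$ and $y_n\to y$ uniformly.

*Step 3: restoring the endpoint.* Suppose that $a(y(t_1))>0$. Choose a short interval $J=[t_1-\Delta,t_1]$ on which $a(y(t))>0$. On $J$, replace $y_n$ by
$$\hat y_n(t)=y_n(t)+\frac{t-t_1+\Delta}{\Delta}\,\big(y(t)-y_n(t)\big).$$
This curve ends at $y(t_1)$, and it lies in $Y$ by convexity. Its velocity is $f(\hat y_n,\hat u_n)+o(1)$ uniformly on $J$, where $\hat u_n\in pU$ is the corresponding convex combination of $u_n$ and the mean of $\nu_t$.

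Near $y(J)$, the affine map $u\mapsto f(y,u)$ is invertible, and the inverse of its linear part is bounded. For large $n$, the error $o(1)$ can therefore be absorbed into the control without leaving $U$. Since $\Delta$ is arbitrarily small, the lemma follows. $\Box$

**Proof of Theorem 3.1(c).** *Assumptions (A5) and (A7).* The quantity $|\int\nabla\phi\,f\,d\gamma|$ is at most $2\max_Y|\phi|/T$ on $\operatorname{co}\Gamma_T$, and at most $2\lambda\max_Y|\phi|$ on $\operatorname{co}\Theta^\lambda$. Thus all limit points of these sets lie in $W$. It is enough to prove that
$$W\subset\overline{\operatorname{co}}\,\Gamma_T\cap\overline{\operatorname{co}}\,\Theta^\lambda\qquad\text{for all }T,\lambda>0. \tag{9}$$

Disintegrate $\gamma\in W$ as $\bar\gamma(dy)\nu^y(du)$ and set $b(y)=\int f(y,u)\,\nu^y(du)$. Then $b$ is bounded and $\operatorname{div}(b\bar\gamma)=0$. By the superposition principle [1, Theorem 8.2.1], for each $T$ there is a random solution of $y'=b(y)$ on $[0,T]$ such that $y(t)$ has law $\bar\gamma$ for all $t$. With $\nu_t=\nu^{y(t)}$, it is almost surely a relaxed process in $Y$.

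Suppose that these processes are almost surely approximable for each $T$. Taking expectations gives, for every continuous $q$,
$$\inf_{\gamma'\in\Gamma_T}\int q\,d\gamma'\le\int q\,d\gamma,\qquad \inf_{\gamma'\in\Theta^\lambda}\int q\,d\gamma'\le(1-e^{-\lambda T})\int q\,d\gamma+e^{-\lambda T}\max|q|.$$
Let $T\to\infty$ in the second inequality. By separation, $\gamma$ belongs to the right side of (9).

We next show that $b=0$ $\bar\gamma$-almost everywhere on $F$. The components $b_\theta$ and $b_z$ vanish on $F$ by (6). The derivative of a Lipschitz function vanishes almost everywhere on its zero set. Applied to $x(t)$ and $s(t)$, this gives $b_x=0$ on $F$ and $b_s=0$ on $\{s=0\}$, up to $\bar\gamma$-null sets.

While $s>0$, the pair $(\theta,z)$ solves a Lipschitz equation for which all points of $[0,2\pi]\times\{0\}$ are equilibria. So on each component of $\{t:s(t)>0\}$, the trajectory either avoids $F$ or stays in $F$ with $\theta$ constant. For continuous $q$, it follows that
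$$Q(y)=1_F(y)\int_0^sq(\theta,s')\,ds'$$
is Lipschitz in time along the trajectory, with derivative $1_F\,q\,b_s$ almost everywhere. Since $y(0)$ and $y(T)$ have the same law, $\int_Fq\,b_s\,d\bar\gamma=0$. As $q$ is arbitrary, $b_s=0$ almost everywhere on $F$.

Therefore the restrictions of $\gamma$ to $F\times U$ and to its complement each satisfy the linear equations defining $W$. After normalization, we may treat them separately.

Suppose that $\bar\gamma(F)=1$. The random process rests at a point of $F$, with a constant relaxed control whose mean $\bar u$ satisfies $\bar u_4=\alpha(s-3)\bar u_3=0$. Move this point slightly so that $0<\theta<2\pi$, decrease $s$ slightly if $s=4$, and then choose $z>0$ sufficiently small. Under the same relaxed control only $\theta$ changes, by $zT$ in total, and the process stays in $P\cap\operatorname{int}Y$. These processes are approximable, and so is their limit.

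Suppose that $\bar\gamma(F)=0$. For $3/4<p<1$, define
$$\Lambda_p(y,u)=\big((\theta,pz,px,s),\ (pu_1,p^2u_2,p^2u_3,pu_4)\big).$$
On $Y\times U$ we have $f\circ\Lambda_p=p\,\operatorname{diag}(1,p,p,1)f$. Hence the image of $\gamma$ under $\Lambda_p$ belongs to $W$. Its random processes almost surely satisfy the hypotheses of Lemma 3.5, so this image belongs to the right side of (9). Letting $p\uparrow1$ proves (9).

*Assumptions (A1) and (A2).* Let $0<\delta<1$. The convex set $Y^\delta$ has $C^{1,1}$ boundary, and $a>0$ on this boundary. If the outer normal has a nonzero $\theta$-component, then $\theta\notin[-1,2\pi+1]$. In that case $a\ge2>|z|$, so $0\in\operatorname{int}f(y,U)$. At the other boundary points, it is enough that $(z,x,s)'$ can take any direction. Thus a strictly inward velocity exists at every boundary point.

We now use the following consequence of [4]. Suppose that a Lipschitz, compact-valued differential inclusion has a strictly inward velocity at every boundary point of a closed convex set $A$. Then any trajectory $\hat y$ on $[0,T]$ starting in $A$ is uniformly within $K\max_t\operatorname{dist}(\hat y(t),A)$ of a trajectory in $A$ with the same initial point. The constant $K$ is uniform over bounded sets of initial points.

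Apply this with velocities $(f,k)$ and $A=Y^\delta\times\mathbb R$. It gives (A1) at once. A control admissible from $y\in Y^\delta$, when used from $y'\in Y^\delta$, violates the constraint and changes the cost by at most $C|y-y'|$. Correcting this trajectory gives (A2). $\Box$

**Remark 3.6.** For fixed $T$, we have $V_T(\pi,z,0,4)\to-1$ as $z\downarrow0$, while $V_T(y^*)\to\kappa$ as $T\to\infty$. So $V_T$ is not lower semicontinuous at $y^*$ for large $T$. The proof of [12, Theorem 3.10] relies on [12, Lemma 3.4], whose proof uses continuity of $V_T$, although neither statement assumes it. The inequality $\int V_T\,d\gamma\le\int k\,d\gamma$ asserted in that lemma fails here for $\gamma=\gamma^*$. The upper estimate [12, Theorem 3.3(a)] is not contradicted: our example satisfies all its assumptions except (A4).

## 4 Regularity of the Limit and Exactness of the Dual Estimate

Let $(V_T)_*$ be the lower semicontinuous envelope of $V_T$ on $Y$, and consider the assumption

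- (L) $V_T(y)-(V_T)_*(y)\to0$ as $T\to\infty$, for each $y\in Y$.

It holds if the functions $V_T$ are continuous, and in particular if $Y$ is invariant. It also follows from (A4). Indeed, a control admissible on $[0,T]$ from a point sufficiently near $y$ keeps the trajectory from $y$ in $Y^\delta$, so $V_T^\delta\le(V_T)_*\le V_T$ on $Y$.

Call $c\in\mathbb R$ a *smooth level* of $V$ if each point of $\{V=c\}$ has a neighborhood in $Y$ on which $V$ agrees with a $C^1$ function. The next theorem corrects and localizes [12, Theorem 3.10], and its proof follows the one given there.

**Theorem 4.1.** *Assume (A5) and (L), and let the pointwise limit $V$ exist and be continuous. Then $d^*(y_0)\ge c$ for every smooth level $c\le V(y_0)$. In particular, $d^*=V$ if the smooth levels are dense in $\mathbb R$. The same holds with $h_\lambda$ and $h$ in place of $V_T$ and $V$, both here and in (L).*

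**Proof.** Along any admissible process,
$$(V_T)_*(y(t))\le\frac1T\int_t^{t+T}k(y(\tau),u(\tau))\,d\tau.$$
Averaging over $t\in[0,T']$ gives
$$\int(V_T)_*\,d\gamma\le\int k\,d\gamma+MT/T'\qquad\forall\gamma\in\operatorname{co}\Gamma_{T'}.$$
For $h_\lambda$, the same holds with the last term replaced by $2M/(\lambda T')$.

Let $T'\to\infty$, using (A5) and lower semicontinuity. Then let $T\to\infty$, using (L) and dominated convergence. We obtain
$$\int V\,d\gamma\le\int k\,d\gamma\qquad\forall\gamma\in W. \tag{10}$$

By compactness, for small $\varepsilon>0$ the function $V$ agrees with a $C^1$ function near each point of $\{c-\varepsilon\le V\le c\}$. Choose a smooth nondecreasing $\vartheta$ that equals $\min\{\min V,c-\varepsilon\}$ on $(-\infty,c-\varepsilon]$ and equals $c-\varepsilon$ on $[c,\infty)$.

Put $\psi=\vartheta\circ V$. Then $\psi\le V$ and $\psi(y_0)=c-\varepsilon$, and a partition of unity extends $\psi$ to a $C^1$ function on $\mathbb R^m$. By (5), $\psi$ is nondecreasing along admissible trajectories. Hence $\nabla\psi\,f\ge0$ in the interior of $Y$, and on all of $Y$ by continuity.

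For continuous $q$, [11, Theorem 3.1] gives
$$\min_{\gamma\in W}\int q\,d\gamma=\sup_{\eta\in C^1}\min_{Y\times U}\,(q+\nabla\eta\,f).$$
By (10), some $\eta$ therefore satisfies $k-\psi+\nabla\eta\,f\ge-\varepsilon$. So (4) holds with $\mu=c-2\varepsilon$. Let $\varepsilon\to0$, and recall that $d^*\le V$. $\Box$

For example, under (A5) and (L), $d^*=V$ whenever $V$ is Lipschitz and is $C^1$ outside a compact set of zero one-dimensional Hausdorff measure. The image of such a set under $V$ is a null set.

We now show that a single exceptional segment can make the dual estimate trivial, even when the singularity is very weak. Obstructions to smoothing Lyapunov and storage functions are known; see [10, 18]. Here the function must also be a limit value with prescribed regularity.

**Theorem 4.2.** *Let $m\ge2$ and $0<\varepsilon\le1/2$. Let $N$ be a translation invariant seminorm on $C_c^\infty(\mathbb R^m)$ such that, for every open ball $B$,*
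$$\inf\{N(\phi):\ \phi\in C_c^\infty(B),\ \max|\nabla\phi|=1\}=0. \tag{11}$$
*There are a $C^\infty$ control-affine system leaving $Y=[-1,1]^{m-1}\times[0,1]$ invariant and a quadratic cost $k(y)$ such that:*

*(a) $V_T$ and $h_\lambda$ converge uniformly to $V=y_m+\sum_j\phi_j$, where $\phi_j\in C_c^\infty$ and $\sum_jN(\phi_j)\le\varepsilon$;*

*(b) $V$ is differentiable everywhere, is $C^\infty$ outside a segment, and satisfies $|\nabla V-e_m|\le\varepsilon$, where $e_m$ is the last coordinate vector;*

*(c) $k^*=V$ and $V(Y)=[0,1]$, whereas $d^*\equiv0$.*

**Proof.** Write $y=(\bar y,y_m)$. Let $(c_j)_{j\ge1}$ be dense in $(0,1)$. Take a ball $B_j$ centered at $(2^{-j},0,\dots,0,c_j)$, of radius at most $8^{-j}$, whose closure lies in $\operatorname{int}Y$. These balls are disjoint and accumulate only on the segment $S=\{0\}\times[0,1]$.

By (11), choose $\phi_j\in C_c^\infty(B_j)$ with $\max|\nabla\phi_j|=\varepsilon$ and $N(\phi_j)\le2^{-j}\varepsilon$. Define $V$ as in (a). On $B_j$ we have $|\phi_j|\le8^{-j}/2$ and $|\bar y|\ge\frac34\,2^{-j}$. Therefore
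$$|V(y)-y_m|\le|\bar y|^2. \tag{12}$$
It follows that $V$ is differentiable on $S$ with gradient $e_m$, which proves (b). Since $\partial_mV\ge1/2$, the map $y\mapsto(\bar y,V(y))$ is a homeomorphism of $Y$ onto itself and a diffeomorphism off $S$.

Take $U=[-1,1]^{m-1}$ and
$$\bar y'=\chi(\bar y)(u-\bar y),\qquad y_m'=-\chi(\bar y)\,\frac{\nabla_{\bar y}V\,(u-\bar y)}{\partial_mV},\qquad k=y_m+|\bar y|^2.$$
Here $\chi=\sum_n\chi_n$, where the functions $\chi_n\ge0$ are smooth and compactly supported in $(-2,2)^{m-1}\setminus\{0\}$, and the sets $\{\chi_n>0\}$ cover $U\setminus\{0\}$. Scale them so that $\chi_n$ and $\chi_n\nabla_{\bar y}V/\partial_mV$ have $C^n$ norms at most $2^{-n}$.

Then $f$ is smooth, vanishes on $S$, and satisfies $\nabla V\,f=0$. Thus $V$ is constant along trajectories, and $Y$ is invariant.

By (12), $V\le k\le V+2|\bar y|^2$. The control $u=0$ drives $\bar y$ to $0$, uniformly in the initial state. This proves (a).

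The system can rest at any point by using $u=\bar y$. Steering close to $S$ and resting there gives, as in Section 3, pairs $(\gamma,\xi)$ satisfying (3) whose costs tend to $V(y_0)$. Hence $k^*\le V$.

Conversely, insert $\phi=y_m+\sum_{j\le n}\phi_j$ into (3). The gradients of these functions converge pointwise and boundedly to $\nabla V$. In the limit we get $\int V\,d\gamma=V(y_0)$, and so $k^*\ge V$.

Finally, let $\psi\in C^1$ satisfy $\nabla\psi\,f\ge0$. For $\bar y\in\operatorname{int}U\setminus\{0\}$, the velocity $\bar y'$ can take any direction. In the coordinates $(\bar y,V)$, the derivative of $\psi$ with respect to $\bar y$ therefore vanishes at these points. Following rays towards $\bar y=0$ and using continuity, we obtain
$$\psi=\vartheta\circ V\ \text{ on }Y,\qquad\text{where }\vartheta(c)=\psi(0,c)\text{ is of class }C^1.$$
In particular, $\nabla\psi=\vartheta'(V)\nabla V$ in $\operatorname{int}Y$. Choose $p_j\in B_j$ with $|\nabla\phi_j(p_j)|=\varepsilon$. Then
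$$\big|\nabla\psi(p_j)-\vartheta'(V(p_j))\,e_m\big|=\varepsilon\,|\vartheta'(V(p_j))|.$$
For each $c\in(0,1)$, a subsequence of $(p_j)$ converges to $(0,c)$. Along it the left side tends to zero, because $\nabla\psi(0,c)=\vartheta'(c)e_m$. Hence $\vartheta'(c)=0$, and $\psi$ is constant on $Y$.

At $y=0$ both $f$ and $k$ vanish, so (4) forces $\mu\le0$. Since $k\ge0$, we conclude that $d^*\equiv0$. $\Box$

**Remark 4.3.** Let $m\ge2$, $l\in\mathbb N$ and $1<p<\infty$. The norm of $W^{l,p}(\mathbb R^m)$ satisfies (11) when $(l-1)p\le m$, and the space embeds in $C^1$ otherwise. So under (A5) and (L), the condition that a continuous limit $V$ extends to a function in $W^{l,p}(\mathbb R^m)$ guarantees $d^*=V$ exactly when it already forces $V\in C^1$.

## 5 An Example with Two Players

On an invariant set, Theorem 4.1 shows that $C^1$ Cesàro and Abel limits of a control problem are equal. We now show that an opponent can reproduce both effects of the constraint $|x|\le z$.

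Let
$$\theta\in\mathbb R/4\pi\mathbb Z,\qquad 0\le z\le1,\qquad w\ge0,\qquad |r|+w\le1.$$
The state space is thus the product of an annulus and a triangle. Choose smooth functions $\beta(\theta)$ and $g(\theta)$ such that $\beta=0$ and $g=\cos\theta$ on $[0,2\pi]$, while $\beta>0$ and $0\le g\le1$ elsewhere. Normalize $\beta(3\pi)=1$.

The minimizer chooses $u\in[0,1]^2\times[-1,1]$, and the maximizer chooses $v\in[0,1]^2$. The dynamics and the cost are
$$\begin{aligned}
\theta'&=z^3+u_1(1-v_1)+\beta(\theta)u_3, & z'&=\beta(\theta)(u_2-z),\\
w'&=-(zu_1v_1+z^2v_2)\,w, & r'&=(zu_1v_1-z^2v_2)\,w,
\end{aligned} \tag{13}$$
$$k=r+w\big(g(\theta)-3u_1v_1+v_2\big). \tag{14}$$
The pair $(w,r)$ imitates the surviving probability and the absorbed payoff of an absorbing game such as the Big Match [5].

The state space is invariant, because
$$(r+w)'=-2z^2v_2w\le0,\qquad (w-r)'=-2zu_1v_1w\le0. \tag{15}$$
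The data are affine in each player's control, so the Isaacs condition holds by the minimax theorem. Hence the upper and lower values defined by nonanticipative strategies coincide, for both criteria; see [9] and [3, Chapter VIII]. We denote these values again by $V_T$ and $h_\lambda$.

**Theorem 5.1.** *In the game (13), (14), at every state,*
$$\lim_{T\to\infty}V_T=r+\kappa w,\qquad \lim_{\lambda\downarrow0}h_\lambda=r.$$

**Proof.** Fix an initial state $(\theta_0,z_0,w_0,r_0)$.

*Lower bounds.* Put $R=T$ or $R=1/\lambda$, according to the criterion. The maximizer uses two modes, $v=(1,0)$ and $v=(0,1)$. It starts in the first mode if $z_0>0$, in which case we take $R$ so large that $z_0>R^{-2/3}$. It starts in the second mode if $z_0=0$.

The maximizer switches to the second mode when $z$ falls to $R^{-5/6}$, and to the first when $z$ rises to $R^{-2/3}$. The switching times cannot accumulate, so this defines a nonanticipative strategy. By (13) and (15),
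$$\int_0^\infty wu_1v_1\,dt\le R^{5/6},\qquad r(t)+w(t)\ge r_0+w_0-2R^{-4/3}t. \tag{16}$$

While $\theta\in(0,2\pi)$, both $z$ and the mode are constant. During such a passage, $\theta'=z^3$ in the first mode, and $g+v_2\ge0$ in the second. Outside these passages $g\ge0$.

Thus $g+v_2\ge\ell$ for some wave train $\ell$, except possibly during an initial passage whose duration is bounded independently of $R$ and $u$. Apart from that passage, $w\le w_0$ and $\ell\le1$ give
$$k\ge(r+w)-w(1-\ell)-3wu_1v_1\ge r_0+w_0\ell-2R^{-4/3}t-3wu_1v_1.$$
By (16), the last two terms contribute $O(R^{-1/6})$ to either mean. Lemma 3.2 now gives $\liminf V_T\ge r_0+\kappa w_0$ and $\liminf h_\lambda\ge r_0$.

*Upper bounds.* The minimizer uses $u_1\ne0$ only while $z=0$, so $r-w$ remains constant. It proceeds in three stages.

First, it tries to reach $\theta=3\pi$. If $z_0>0$, the control $u=(0,z_0,1)$ does so in a finite time independent of $v$. If $z_0=0$, it uses $u=(1,0,0)$. Then $w=w_0$ and $k\le r_0-w_0+3w_0\theta'$. This stage may last forever, but throughout it
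$$\int_0^tk\,d\tau\le(r_0-w_0)t+12\pi. \tag{17}$$

Second, it holds $\theta=3\pi$ with $u_1=0$ and $u_3=-z^3$, and steers $z$ to a chosen value $\zeta\in(0,1/2]$. This takes time at most $\log(1/\zeta)$.

Third, it uses $u=(0,\zeta,1)$ forever. During this stage,
$$\theta'=\zeta^3+\beta(\theta),\qquad k\le r_0+w_0g(\theta)+wv_2,\qquad \int wv_2\,dt\le\zeta^{-2}.$$
Each revolution spends time $o(\zeta^{-3})$ outside $[0,2\pi]$ as $\zeta\downarrow0$.

For the finite horizon, let $T'$ be the time left after the first stage. If $T'$ is large, choose $\zeta^3=\sigma/T'$. The cost of the remaining play is then at most $(r_0+\kappa w_0)T'+o(T')$. If $T'$ is bounded, so is this cost. Together with (17) and $\kappa>-1$, this gives $\limsup V_T\le r_0+\kappa w_0$.

For the discounted criterion, fix $\varepsilon>0$ and choose $\zeta$ so that the mean of $g$ over one revolution is at most $\varepsilon$. Then
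$$\int_0^tk\,d\tau\le(r_0+\varepsilon)t+C$$
for all $t$ and all $v$, with $C$ independent of both. Integration by parts gives $h_\lambda\le r_0+\varepsilon+C\lambda$. Hence $\limsup h_\lambda\le r_0$. $\Box$

## References

[1] L. Ambrosio, N. Gigli and G. Savaré, *Gradient Flows in Metric Spaces and in the Space of Probability Measures*, 2nd ed., Birkhäuser, 2008.

[2] M. Arisawa, Ergodic problem for the Hamilton–Jacobi–Bellman equation II, *Ann. Inst. H. Poincaré Anal. Non Linéaire* 15 (1998), 1–24.

[3] M. Bardi and I. Capuzzo-Dolcetta, *Optimal Control and Viscosity Solutions of Hamilton–Jacobi–Bellman Equations*, Birkhäuser, 1997.

[4] P. Bettiol, H. Frankowska and R. B. Vinter, $L^\infty$ estimates on trajectories confined to a closed subset, *J. Differential Equations* 252 (2012), 1912–1933.

[5] D. Blackwell and T. S. Ferguson, The big match, *Ann. Math. Statist.* 39 (1968), 159–163.

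[6] V. S. Borkar and V. Gaitsgory, Linear programming formulation of long run average optimal control problem, arXiv:1805.02311.

[7] V. S. Borkar, V. Gaitsgory and I. Shvartsman, LP formulations of discrete time long-run average optimal control problems: the non-ergodic case, *SIAM J. Control Optim.* 57 (2019), 1783–1817.

[8] R. Buckdahn, M. Quincampoix and J. Renault, On representation formulas for long run averaging optimal control problem, *J. Differential Equations* 259 (2015), 5554–5581.

[9] L. C. Evans and P. E. Souganidis, Differential games and representation formulas for solutions of Hamilton–Jacobi–Isaacs equations, *Indiana Univ. Math. J.* 33 (1984), 773–797.

[10] A. Fathi and P. Pageault, Smoothing Lyapunov functions, *Trans. Amer. Math. Soc.* 371 (2019), 1677–1700.

[11] V. Gaitsgory and M. Quincampoix, Linear programming approach to deterministic infinite horizon optimal control problems with discounting, *SIAM J. Control Optim.* 48 (2009), 2480–2512.

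[12] V. Gaitsgory and I. Shvartsman, Linear programming estimates for Cesàro and Abel limits of optimal values in optimal control problems, *Discrete Contin. Dyn. Syst. Ser. B* 27 (2022), 1591–1610; arXiv:2012.00971.

[13] V. Gaitsgory and I. Shvartsman, LP-related representations of Cesàro and Abel limits of optimal value functions, *Optimization* 71 (2022).

[14] D. Khlopin, Tauberian theorem for value functions, *Dyn. Games Appl.* 8 (2018), 401–422.

[15] E. Lehrer and S. Sorin, A uniform Tauberian theorem in dynamic programming, *Math. Oper. Res.* 17 (1992), 303–307.

[16] M. Oliu-Barton and G. Vigeral, A uniform Tauberian theorem in optimal control, *Ann. Internat. Soc. Dynam. Games* 12 (2013), 199–215.

[17] M. Quincampoix and J. Renault, On the existence of a limit value in some nonexpansive optimal control problems, *SIAM J. Control Optim.* 49 (2011), 2118–2132.

[18] L. Rosier and E. D. Sontag, Remarks regarding the gap between continuous, Lipschitz, and differentiable storage functions for dissipation inequalities appearing in $H_\infty$ control, arXiv:math/9912007.

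[19] I. Shvartsman, Lack of equality between Abel and Cesàro limits in discrete optimal control and the implied duality gap, *Pure Appl. Funct. Anal.* 6 (2021), 1495–1507.

[20] H. M. Soner, Optimal control with state-space constraint I, *SIAM J. Control Optim.* 24 (1986), 552–561.

[21] J. Warga, *Optimal Control of Differential and Functional Equations*, Academic Press, 1972.

[22] B. Ziliotto, A Tauberian theorem for nonexpansive operators and applications to zero-sum stochastic games, arXiv:1501.06525.
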